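\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{A Cheap Gradient Principle for\\ Zero-Order Stochastic Gradient Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the dimension, how many noisy function values are needed to estimate the gradient of a convex function whose second derivative along each coordinate is bounded. With $T$ samples in $d$ dimensions, finite differences have error of order $(d/T)^{1/4}$ per coordinate, and we show that no method that fixes its queries in advance does better. We give an adaptive method with average error $\widetilde O(T^{-1/4}+\sqrt{d/T})$ per coordinate for every bounded-variance oracle, and a matching information-theoretic lower bound for Gaussian oracles. For $T\ge d^2$, the whole gradient therefore costs essentially as much as one partial derivative, and finite differences use almost $d$ times too many samples. We also find the minimax rate for weakly convex functions, which shows how this advantage disappears as negative curvature grows.
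\end{abstract}

\section{Introduction}

When a function is given by a program, its gradient costs only a constant multiple of one partial derivative, whatever the dimension. This consequence of the \emph{cheap gradient principle} \cite{BS,GW} underlies backpropagation. In simulation, reinforcement learning and physical experiments there is often no program to differentiate, and only noisy function values are available. The classical remedy is the finite difference method, which pays for each of the $d$ partial derivatives separately.

We ask whether this factor $d$ is necessary when the only smoothness assumed is the one that finite differences use, namely $|\partial_i^2 f|\le L$ for each coordinate $i$. Convex functions with this property form the standard class for coordinate descent \cite{Nesterov}. They include logistic losses with features in $[-1,1]^d$ and log-partition functions of measures on $[-1,1]^d$. Their coordinates can interact strongly: the Hessian can have an eigenvalue as large as $dL$, in a direction that is unknown and varies from point to point.

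The minimax study of gradient estimation in $d$ dimensions goes back to Alabdulkareem and Honorio \cite{AH}. They proved an $\Omega(\sqrt{d/T})$ lower bound on the error summed over coordinates, analyzed finite differences under a bound on $\partial_i^3f$, and asked for a faster method. Lam, Li and Zhang \cite{LLZ} showed that central differences are optimal among fixed designs up to polynomial factors in $d$. Hong, Lee and Yu \cite{HLY} gave optimal estimators when the Hessian is Lipschitz in Frobenius norm. These third-order conditions are unaffected by adding a large quadratic, so we study the role of convexity under the second-order version of the condition in \cite{AH}. Random perturbation methods \cite{Spall,NS,ACPT} avoid the factor $d$ for large $T$ if the \emph{operator norm} of the Hessian is at most $L$. On our class, Theorem~\ref{thm:rounds} shows that they cannot improve on finite differences. Finally, zero-order \emph{minimization} is known to depend on the trace of the Hessian rather than on $d$ \cite{YYFL,Malladi}. Those algorithms make progress without ever knowing a gradient accurately, and we use their descent principle as a subroutine.

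We make three contributions. First, we give an estimator that, for convex functions and $T\ge d^2$, recovers all $d$ partial derivatives with nearly the accuracy, on average, that could be reached by spending the whole budget on one of them. The estimator moves to another point, where a much more heavily smoothed function has almost the same gradient, and measures the gradient there. Second, we show that this gain requires adaptivity. Third, we show that the estimator is minimax optimal up to logarithms for every budget $T\ge24d$ and every degree of non-convexity. We are not aware of an earlier estimator that improves on the rate of finite differences over this class.

\section{Zero-Order Oracle and Function Classes}

We wish to estimate $\nabla f(x^*)$ for an unknown $f:\R^d\to\R$. A zero-order stochastic oracle $\phi$ answers a query $x\in\R^d$ with a random value $\phi(x,f)$. Conditionally on everything that precedes the answer,
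\[
\EX\phi(x,f)=f(x)\qquad\text{and}\qquad \EX(\phi(x,f)-f(x))^2\le\sigma^2 .
\]
The \emph{Gaussian oracle} adds independent $\mathcal N(0,\sigma^2)$ noise. An estimator makes $T$ queries, possibly at random and adaptively, and returns a vector $\widehat\nabla\in\R^d$. It has \emph{$r$ rounds} if its queries form $r$ batches of predetermined sizes, each chosen using only the answers to earlier batches. Non-adaptive estimators have one round, and every estimator has $T$ rounds.

For $L>0$ and $\rho\ge0$, define
\begin{align*}
\mathcal F(L,\rho)&=\{f\in C^2(\R^d):\ \nabla^2f\succeq-\rho I,\ \ |\partial_i^2f|\le L\text{ for all }i\},\\
\overline{\mathcal F}(L,\rho)&=\{f\in C^2(\R^d):\ \nabla^2f\succeq-\rho I,\ \ |\Delta f|\le dL\},
\end{align*}
where $\Delta f$ is the trace of the Hessian. The second class contains the first, and $\rho=0$ is the convex case. No bound on the gradient is assumed. Estimators know $\sigma$, $L$ and $\rho$. We write
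\[
\kappa=1+\rho/L,\qquad \ell=\log_2(2d),
\]
and note that $1\le\ell\le d$. The symbol $|\cdot|$ denotes the Euclidean norm of the entries of a vector, matrix or tensor. The letters $c,C$ denote positive universal constants that may change between occurrences, and a tilde hides powers of $\ell$.

\subsection{Error per Coordinate and Minimax Error}

Both classes are invariant under translation, so we take $x^*=0$. We use the loss of \cite{AH} divided by $d$, which makes it comparable with the error on one partial derivative. The minimax error is
\[
\epsilon^*(\mathcal F,\phi)=\inf_{\widehat\nabla}\ \sup_{f\in\mathcal F}\ \frac1d\EX\|\widehat\nabla-\nabla f(0)\|_1 ,
\]
where the infimum is over estimators with $T$ queries. Restricting it to estimators with $r$ rounds defines $\epsilon^*_r(\mathcal F,\phi)$.

For $T<d$ the minimax error under the Gaussian oracle is infinite. Indeed, if $f(x)=\ip{\theta}{x}$ with $\theta\sim\mathcal N(0,s^2I)$, then the component of $\theta$ orthogonal to the queries keeps its prior distribution, and $s$ is arbitrary.

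\subsection{Finite Difference Method}

Suppose $2d$ divides $T$. For each $i$, the finite difference method averages $T/2d$ copies of
\[
\frac{\phi(he_i,f)-\phi(-he_i,f)}{2h}.
\]
On $\mathcal F(L,\rho)$, the bias is at most $Lh/2$ and the standard deviation is at most $\sigma\sqrt{d/T}/h$. The best $h$ gives an error per coordinate of at most
\begin{equation}\label{eq:fdm}
\sqrt{2\sigma L}\,(d/T)^{1/4}.
\end{equation}
Spending the whole budget on a single partial derivative gives error $\sqrt{2\sigma L}\,T^{-1/4}$ for that derivative. This order is optimal, by Theorem~\ref{thm:rounds} with $d=1$.

\section{Main Results}

Our main result, Theorem~\ref{thm:upper}, shows that for convex functions the factor $d$ in \eqref{eq:fdm} can be replaced by a power of $\log d$, at the price of a term that decays faster in $T$. It holds on the larger class and in the stronger Euclidean loss.

\begin{theorem}\label{thm:upper}
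Let $T\ge24d$. There is an estimator with $T$ queries such that, for every oracle with variance at most $\sigma^2$ and every $f\in\overline{\mathcal F}(L,\rho)$,
\[
\frac1d\EX\|\widehat\nabla-\nabla f(0)\|_1\le\frac1{\sqrt d}\EX|\widehat\nabla-\nabla f(0)|
\le C\sqrt{\sigma L}\left[\left(\frac{\min\{\kappa\ell^5,d\}}{T}\right)^{1/4}+\sqrt{\frac dT}\,\right].
\]
\end{theorem}

The estimator uses $O(d)$ operations per query and one least squares solve. Next we show that it has to be adaptive.

\begin{theorem}\label{thm:rounds}
For the Gaussian oracle and all $1\le r\le T$,
\[
\epsilon_r^*(\mathcal F(L,0),\phi)\ge c\sqrt{\sigma L}\left(\frac{r\big((d+1)^{1/r}-1\big)}{T}\right)^{1/4}.
\]
\end{theorem}

For $r=1$ this matches \eqref{eq:fdm}. Thus no choice of perturbation distribution, followed by any processing of the answers, improves on the order of finite differences. For every $r$ the numerator is at least $\log(d+1)$, so some logarithmic factor in Theorem~\ref{thm:upper} is unavoidable.

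Lastly, both terms of Theorem~\ref{thm:upper} and its dependence on $\kappa$ are tight, up to a factor $C\ell^{5/4}$.

\begin{theorem}\label{thm:tight}
For the Gaussian oracle, all $\rho\ge0$ and all $T\ge d$,
\[
\epsilon^*(\mathcal F(L,\rho),\phi)\ge c\sqrt{\sigma L}\left[\left(\frac{\min\{\kappa+\ell,d\}}{T}\right)^{1/4}+\ell^{-3/4}\sqrt{\frac dT}\,\right].
\]
\end{theorem}

To read these results as sample sizes, fix a target error $\varepsilon\le\sqrt{\sigma L}$ per coordinate and put $T_0=\sigma^2L^2/\varepsilon^4$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Task & Necessary and sufficient samples\\ \hline
One partial derivative & $\Theta(T_0)$\\
Gradient, convex, non-adaptive & $\Theta(dT_0)$\\
Gradient, convex, adaptive & $\widetilde\Theta(T_0+d\sqrt{T_0})$\\
Gradient, $\nabla^2 f\succeq-\rho I$, adaptive & $\widetilde\Theta(\min\{1+\rho/L,d\}\,T_0+d\sqrt{T_0})$\\ \hline
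\end{tabular}
\end{center}
Convexity and adaptivity together save a factor $\widetilde\Theta(\min\{d,\sqrt{T_0}\})$. Either one alone saves only a constant.

\section{Proof of Theorem~\ref{thm:upper}: Rate of the Adaptive Estimator}

The proof goes as follows. Let $F_h$ be the Gaussian smoothing of the function at scale $h$. Its gradient is close to the true gradient when $h$ is small, and cheap to measure when $h$ is large. Given a point $y$, we look for a point $y'$ with $\nabla F_{2h}(y')\approx\nabla F_h(y)$. This means finding an almost stationary point of a function that, by convexity, $y$ already nearly minimizes. Stochastic descent does so at a cost independent of both $d$ and $h$. After at most $\frac12\log_2d$ doublings, we measure the gradient directly.

\subsection{Normalizing the Problem}

Define
\[
F(x)=\frac1\sigma f\Big(\sqrt{\tfrac{\sigma}{dL}}\,x\Big)+\frac{\kappa-1}{2d}|x|^2 .
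\]
One query to $f$ gives one query $\phi(x,F)$ to $F$ with variance at most $1$. Moreover,
\begin{equation}\label{eq:norm}
\nabla^2F\succeq0,\qquad \Delta F=\kappa-1+w\quad\text{for a function $w$ with }|w|\le1 .
\end{equation}
In particular $\nabla^2F$ has trace at most $\kappa$, so it is bounded. Since $\nabla f(0)=\sqrt{\sigma dL}\,\nabla F(0)$, it suffices to estimate $\nabla F(0)$ with expected Euclidean error at most
\begin{equation}\label{eq:goal}
C\big(\min\{\kappa\ell^5,d\}/T\big)^{1/4}+C\sqrt{d/T}.
\end{equation}
Throughout, $G\sim\mathcal N(0,I_d)$ and $u_h(x)=\EX u(x+hG)$. Note that $(u_s)_t=u_{\sqrt{s^2+t^2}}$.

\subsection{Bounding the Effect of Gaussian Smoothing}

\begin{lemma}\label{lem:heat}
For $0<s\le t$, the following hold at every point. Parts (a) and (b) also hold for $s=0$.
\begin{enumerate}
\item[(a)] $\big|F_t-F_s-\frac{\kappa-1}2(t^2-s^2)\big|\le\frac12(t^2-s^2)$.
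\item[(b)] $|\nabla F_t-\nabla F_s|\le t-s$.
\item[(c)] $|\nabla^2F_t-\nabla^2F_s|\le\sqrt2\log(t/s)$.
\item[(d)] $|\nabla^3F_s|\le\sqrt6/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Gaussian integration by parts gives $\partial_hF_h=h\Delta F_h=h(\kappa-1+w_h)$, which implies (a). It also gives $h^p\partial^\beta w_h(x)=\EX[w(x+hG)H_\beta(G)]$ for each multi-index $\beta$ of order $p$. Here the Hermite polynomials $H_\beta$ are orthogonal, with $\EX H_\beta(G)^2=\beta!$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
|\nabla^pw_h|^2=\sum_{\beta\text{ of order }p}\frac{p!}{\beta!}(\partial^\beta w_h)^2\le p!\,h^{-2p}.
\end{equation}
Hence $|\nabla^pF_t-\nabla^pF_s|\le\sqrt{p!}\int_s^th^{1-p}\,dh$ for $p\ge1$. This gives (b) and (c). For (d), take $p=3$ and let $t\to\infty$. The argument for \eqref{eq:bessel} with $p=1$, applied to the bounded entries of $\nabla^2F$, shows that $\nabla^3F_t\to0$.
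\end{proof}

\begin{lemma}\label{lem:expand}
Let $s,t>0$, $u=F_s$ and $x\in\R^d$. Then
\[
u(x+tG)=u_t(x)+t\ip{\nabla u_t(x)}{G}+\frac{t^2}2\ip{\nabla^2u_t(x)}{GG^\top-I}+R(G),
\]
where $\|R(G)\|_{L^4}\le Ct^3/s$.
\end{lemma}
\begin{proof}
For a smooth map $V$ from $\R^d$ to a Euclidean space and an independent copy $G'$ of $G$, the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} states that
\[
\EX|V(G)-\EX V(G)|^4\le(\pi/2)^4\EX|\nabla V(G)G'|^4 .
\]
The right side is at most $3(\pi/2)^4\EX|\nabla V(G)|^4$. By construction, $R(G)$, $\nabla R(G)$ and $\nabla^2R(G)$ all have mean zero. Applying the inequality three times gives $\|R(G)\|_{L^4}\le C\sup|\nabla^3R|=Ct^3\sup|\nabla^3u|$. Now use Lemma~\ref{lem:heat}(d).
\end{proof}

The estimator accesses the oracle only through the two-query quotient
\[
Q_h(x,G)=\frac{\phi(x+hG,F)-\phi(x-hG,F)}{2h}.
\]

\begin{lemma}\label{lem:quot}
For $0<h\le1$ and any $x$, we have $Q_h(x,G)=\ip{\nabla F_h(x)}{G}+\xi$, where
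\begin{equation}\label{eq:xi}
\EX[\xi G]=0\qquad\text{and}\qquad\big\|\EX[\xi^2\mid G]\big\|_{L^2}\le C/h^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_0(G)$ be the value of $\xi$ without oracle noise. Given $G$, the noise $\xi-\xi_0$ has mean zero and variance at most $1/(2h^2)$. Since $\EX[F(x\pm hG)G]=\pm h\nabla F_h(x)$, the first claim follows.

For the second, it suffices to show that $\|\xi_0\|_{L^4}\le Ch$. By Lemma~\ref{lem:heat}(a), replacing $F$ by $F_h$ changes the noiseless quotient by at most $h/2$. Apply Lemma~\ref{lem:expand} with $s=t=h$ at $G$ and at $-G$. The even terms cancel, so the quotient of $F_h$ is within $Ch$ of $\ip{\nabla F_{\sqrt2h}(x)}{G}$ in $L^4$. By Lemma~\ref{lem:heat}(b), the latter is within $Ch$ of $\ip{\nabla F_h(x)}{G}$ in $L^4$.
\end{proof}

\subsection{Bounding the Cost of a Random Step}

A step in a Gaussian direction pays for the trace of the Hessian, as in \cite{YYFL,Malladi}. Our step lengths depend on the direction and our Hessians vary with the point, so we need a bound that is uniform in the step length.

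\begin{lemma}\label{lem:step}
For $s>0$ and $x\in\R^d$ there is a function $S\ge0$ with $\|S(G)\|_{L^2}\le C\kappa$ such that
\[
F_s(x+tg)\le F_s(x)+t\ip{\nabla F_s(x)}{g}+t^2S(g)\qquad\text{for all }g\in\R^d\text{ and }|t|\le s .
\]
\end{lemma}
\begin{proof}
Put $u=F_s$ and $D(v)=u(x+v)-u(x)-\ip{\nabla u(x)}{v}\ge0$. Let $S(g)=\sup_{0<|t|\le s}D(tg)/t^2$. For $0<t\le s$, Lemma~\ref{lem:heat} gives
\[
u_t-u\le\kappa t^2/2,\qquad|\nabla u_t-\nabla u|\le t^2/(2s),\qquad|\nabla^2u_t-\nabla^2u|\le t^2/s^2 .
\]
For symmetric $A$ we have $\|\ip{A}{GG^\top-I}\|_{L^2}=\sqrt2|A|$. Thus Lemma~\ref{lem:expand} and $\Delta u\ge0$ yield
\[
\frac{D(tG)}{t^2}\le\frac\kappa2+\frac12G^\top\nabla^2u(x)G+R_t(G),\qquad\|R_t(G)\|_{L^2}\le Ct/s .
\]
By convexity, $D(tG)$ is non-decreasing in $t\ge0$. Rounding $t$ up to the nearest $t_j=2^{-j}s$ gives
\[
\sup_{0<t\le s}\frac{D(tG)}{t^2}\le2\kappa+2G^\top\nabla^2u(x)G+4\sum_{j\ge0}|R_{t_j}(G)| .
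\]
The matrix $\nabla^2u(x)$ is positive semidefinite with trace at most $\kappa$, so the quadratic form has $L^2$ norm at most $\sqrt3\kappa$. The series has $L^2$ norm at most $C$. Negative $t$ is handled by replacing $G$ with $-G$.
\end{proof}

\subsection{Transporting the Gradient}

Fix an integer $N\ge1$ and a small universal constant $\eta\in(0,1)$, to be chosen below. Put $b=(\kappa/N)^{1/4}$. The following procedure makes $4N$ queries.

\begin{quote}
\textbf{Transport}$(y,h)$. Set $x_0=y$ and $\gamma=\eta h^2/\sqrt{\kappa N}$. For $n=0,\dots,N-1$, draw a fresh $G_n\sim\mathcal N(0,I_d)$ and set
\[
a_n=Q_{2h}(x_n,G_n)-Q_h(y,G_n),\qquad x_{n+1}=x_n-h\tanh(\gamma a_n/h)\,G_n .
\]
Return a point $y'$ chosen uniformly from $x_0,\dots,x_{N-1}$.
\end{quote}

Using the same direction in both quotients cancels the unknown gradient, however large it is. Returning a random iterate is the device of Ghadimi and Lan \cite{GL}.

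\begin{lemma}\label{lem:transport}
If $b\le h\le1/2$, then $\EX|\nabla F_{2h}(y')-\nabla F_h(y)|\le Cb$ for every $y$.
\end{lemma}
\begin{proof}
Let $\Phi(x)=F_{2h}(x)-\ip{\nabla F_h(y)}{x}$. We must bound $\EX|\nabla\Phi(y')|$. The function $F_h(x)-\ip{\nabla F_h(y)}{x}$ is convex and stationary at $y$, so $y$ is a global minimizer. By Lemma~\ref{lem:heat}(a), it differs from $\Phi$ by a constant plus at most $3h^2/2$. Therefore
\begin{equation}\label{eq:gap}
\Phi(y)-\inf\Phi\le3h^2 .
\end{equation}
We also have
\begin{equation}\label{eq:gamma}
\gamma\le\gamma\kappa=\eta h^2b^2\le\eta h^4 .
\end{equation}

Now condition on the history before step $n$, and write
\[
v=\nabla\Phi(x_n),\qquad U=\ip{v}{G_n},\qquad M_n=\min\{\gamma|v|^2,h|v|\},\qquad\psi(z)=h\tanh(z/h).
\]
By Lemma~\ref{lem:quot} applied to both quotients, $a_n=U+\xi$ with $\xi$ satisfying \eqref{eq:xi}. The function $\psi$ is $1$-Lipschitz, $|\psi''|\le1/h$, and
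\[
|\psi(z)|\le\min\{|z|,h\},\qquad z\psi(z)\ge\tfrac12\min\{z^2,h|z|\},\qquad|\psi'(z)-1|\le\min\{1,|z|/h\}.
\]
Since $|\psi|\le h$, Lemma~\ref{lem:step} with $s=2h$ gives
\begin{equation}\label{eq:descent}
\Phi(x_{n+1})-\Phi(x_n)\le-\psi(\gamma a_n)U+\psi(\gamma a_n)^2S(G_n).
\end{equation}
By Taylor's theorem,
\[
\psi(\gamma a_n)U\ge\psi(\gamma U)U+\gamma\xi U\psi'(\gamma U)-\frac{\gamma^2\xi^2|U|}{2h}.
\]
We bound the expectations of these three terms, with constants that do not depend on $\eta$. First, $|U|\ge|v|$ with probability more than $0.3$, so
\[
\EX[\psi(\gamma U)U]\ge\tfrac12\EX\min\{\gamma U^2,h|U|\}\ge M_n/7 .
\]
Second, $\EX[\xi U]=0$, so the Cauchy--Schwarz inequality and \eqref{eq:gamma} give
\[
\big|\EX[\gamma\xi U\psi'(\gamma U)]\big|\le\gamma\|\xi\|_{L^2}\big\|\min\{|U|,\gamma U^2/h\}\big\|_{L^2}\le C\gamma h^{-2}M_n\le C\eta M_n .
\]
Third, \eqref{eq:xi} gives $\EX[\gamma^2\xi^2|U|/h]\le C\gamma^2h^{-3}|v|$. If $|v|\le h$, this is at most $C\gamma^2/h^2$. If $|v|>h$, then $M_n\ge\gamma h|v|$, so it is at most $C\gamma h^{-4}M_n\le C\eta M_n$.

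For the last term of \eqref{eq:descent}, use
\[
\psi(\gamma a_n)^2\le2\psi(\gamma U)^2+2\gamma^2\xi^2\le2\gamma\min\{\gamma U^2,h|U|\}+2\gamma^2\xi^2 .
\]
Conditioning on $G_n$ and applying the Cauchy--Schwarz inequality yields
\[
\EX[\psi(\gamma a_n)^2S(G_n)]\le C\kappa\gamma M_n+C\kappa\gamma^2/h^2\le C\eta M_n+C\kappa\gamma^2/h^2 .
\]
Note that $\kappa\gamma^2/h^2=\eta^2h^2/N$. Fixing $\eta$ small enough, we obtain
\[
\EX[\Phi(x_{n+1})-\Phi(x_n)]\le-M_n/8+Ch^2/N .
\]
Remove the conditioning, sum over $n$ and use \eqref{eq:gap}. This gives $\frac1N\sum_n\EX M_n\le Ch^2/N$. Since $|\nabla\Phi(x_n)|\le\sqrt{M_n/\gamma}+M_n/h$, Jensen's inequality gives
\[
\EX|\nabla\Phi(y')|\le C\sqrt{\frac{h^2}{N\gamma}}+\frac{Ch}N\le Cb .\qedhere
\]
\end{proof}

\subsection{Measuring the Transported Gradient}

Let $m=\lfloor T/4\rfloor\ge6d$. The following procedure makes $2m$ queries.

\begin{quote}
\textbf{Measure}$(y,h)$. Draw fresh independent $G_1,\dots,G_m\sim\mathcal N(0,I_d)$ and return the least squares estimate
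\[
\widehat\nabla=\Big(\sum_{i=1}^mG_iG_i^\top\Big)^{-1}\sum_{i=1}^mQ_h(y,G_i)\,G_i .
\]
\end{quote}

\begin{lemma}\label{lem:measure}
For $0<h\le1$ and any $y$, we have $\EX|\widehat\nabla-\nabla F_h(y)|\le Ch^{-1}\sqrt{d/T}$.
\end{lemma}
\begin{proof}
With $W=\sum_iG_iG_i^\top$ and $\xi_i$ as in Lemma~\ref{lem:quot}, the error is $W^{-1}\sum_i\xi_iG_i$. The vectors $\xi_iG_i$ are martingale differences, so \eqref{eq:xi} gives
\[
\EX\Big|\sum_i\xi_iG_i\Big|^2=\sum_i\EX[\xi_i^2|G_i|^2]\le Cmd/h^2 .
\]
For $p\ge4$ and $t\ge1$, the pseudo-inverse of a $d\times(d+p)$ standard Gaussian matrix has operator norm above $te\sqrt{d+p}/(p+1)$ with probability at most $t^{-p}$ \cite[Proposition 10.4]{HMT}. Here $p=m-d\ge5m/6\ge5$, so integration gives $\EX\|W^{-1}\|_{\rm op}^2\le C/m^2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:upper}}

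If $\kappa\ell^5\ge d$, return Measure$(0,h)$ with $h=(d/T)^{1/4}$. By Lemmas~\ref{lem:heat}(b) and~\ref{lem:measure}, the expected error is at most $C(d/T)^{1/4}$, which gives \eqref{eq:goal}.

Otherwise, take $N=\lfloor T/(8\ell)\rfloor\ge T/(16\ell)$. Let $h_j=2^j\min\{b,1\}$, and let $J\ge0$ be the largest integer with $h_J\le\min\{\sqrt d\,b,1\}$. The estimator is
\[
y_0=0,\qquad y_{j+1}=\text{Transport}(y_j,h_j)\quad(0\le j<J),\qquad\widehat\nabla=\text{Measure}(y_J,h_J).
\]
We have $J\le\frac12\log_2d\le\ell$, so it makes $4NJ+2m\le T$ queries. For $j<J$ we have $b\le h_j\le1/2$, so Lemma~\ref{lem:transport} applies conditionally on the earlier stages. By the triangle inequality,
\begin{align*}
\EX|\widehat\nabla-\nabla F(0)|
&\le|\nabla F_{h_0}(0)-\nabla F(0)|+\sum_{j<J}\EX|\nabla F_{h_{j+1}}(y_{j+1})-\nabla F_{h_j}(y_j)|+\EX|\widehat\nabla-\nabla F_{h_J}(y_J)|\\
&\le b+CJb+Ch_J^{-1}\sqrt{d/T}.
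\end{align*}
The maximality of $J$ gives $h_J^{-1}\le2+2/(\sqrt d\,b)$, and $b^2\ge T^{-1/2}$. Hence the last term is at most $C\sqrt{d/T}+Cb$. Finally, $\ell b\le2(\kappa\ell^5/T)^{1/4}$. This proves \eqref{eq:goal} and the theorem.\qed

\section{Proof of Theorem~\ref{thm:rounds}: Lower Bound for Limited Adaptivity}

We hide a linear function below a known quadratic, so that a distant query sees it only if the query is already correlated with the gradient. The information gained in a round is then limited by the information gathered before it. A recursion of this kind is used for ridge bandits in \cite{RHJR}. All our lower bounds are bounds on a Bayes risk, so from now on we may assume that the estimator is deterministic.

\subsection{Reducing Estimation to Testing}

Let $\alpha$ be uniform on $\{-1,1\}^d$, and let $\alpha^j$ be $\alpha$ with its $j$-th sign flipped. Consider functions $f_\alpha$ with $\nabla f_\alpha(0)=\delta\alpha$. Let $x_1,x_2,\dots$ be the queries, $Y^t$ the first $t$ answers of the Gaussian oracle, and $P^t_\alpha$ the law of $Y^t$ given $\alpha$. By the chain rule,
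\begin{equation}\label{eq:K}
K_t:=\sum_{j=1}^d\EX KL(P^t_\alpha\|P^t_{\alpha^j})=\frac1{2\sigma^2}\sum_{n=1}^t\EX\sum_{j=1}^d\big(f_\alpha(x_n)-f_{\alpha^j}(x_n)\big)^2 .
\end{equation}
The first part of the next lemma is Assouad's method, in the form used by Shamir \cite{Shamir}. We write $\mathbb I$ for mutual information.

\begin{lemma}\label{lem:assouad}
If $K_T\le d$, then $\frac1d\EX\|\widehat\nabla-\delta\alpha\|_1\ge\delta/4$. Moreover, $\mathbb I(\alpha;Y^t)\le K_t$ always holds.
\end{lemma}
\begin{proof}
Since $|z-\delta|+|z+\delta|\ge2\delta$, we have $\EX|\widehat\nabla_j-\delta\alpha_j|\ge\delta\big(1-\EX{\rm TV}(P^T_\alpha,P^T_{\alpha^j})\big)$. By the inequalities of Pinsker and Jensen, the average over $j$ of the expected total variation distance is at most $\sqrt{K_T/(2d)}\le3/4$.

For the second claim, let $\alpha_{-j}$ denote the signs other than $\alpha_j$. Independence of the signs gives
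\[
\mathbb I(\alpha;Y^t)\le\sum_j\mathbb I(\alpha_j;Y^t\mid\alpha_{-j})=\sum_j\EX KL\big(P^t_\alpha\,\|\,\tfrac12(P^t_\alpha+P^t_{\alpha^j})\big).
\]
This is at most $K_t$ by convexity of the divergence.
\end{proof}

\subsection{Defining the Function Family}

Let $\chi$ vanish on $(-\infty,1/2]$ and satisfy $\chi''(s)=\max\{0,2-4|s-1|\}$. Thus $\chi''$ is a probability density on $[1/2,3/2]$ that is symmetric about $1$. It follows that
\[
0\le\chi'\le1,\qquad\chi'(1)=\tfrac12,\qquad s\chi'(s)-\chi(s)=\int_{-\infty}^st\chi''(t)\,dt\in[0,1].
\]
For $z\in\R^d$, put $q=1+|z|^2$, $s=(1+\ip{\alpha}{z})/q$, and
\[
g_\alpha(z)=q\,(1+\chi(s)).
\]
Differentiation gives $\nabla g_\alpha(0)=\alpha/2$ and
\[
\nabla^2g_\alpha(z)=2\big(1+\chi(s)-s\chi'(s)\big)I+\frac{\chi''(s)}q(\alpha-2sz)(\alpha-2sz)^\top\succeq0 .
\]
Where $\chi''(s)\ne0$, we have $(\alpha_j-2sz_j)^2\le(1+4s^2)(1+z_j^2)\le10q$. So the diagonal entries of the Hessian are at most $22$. For every $\tau>0$,
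\[
f_\alpha(x)=\tau g_\alpha\big(\sqrt{L/(22\tau)}\,x\big)
\]
therefore belongs to $\mathcal F(L,0)$, with $\delta=\sqrt{L\tau/88}$.

\subsection{Upper Bounding the KL Divergence}

Since $\chi$ is $1$-Lipschitz, $|g_\alpha(z)-g_{\alpha^j}(z)|\le2|z_j|$. All these differences vanish unless $1+\ip{\alpha}{z}+2|z|>q/2$. Write $Z=\ip{\alpha}{z}/|z|$, with $Z=0$ if $z=0$. The last condition implies $|z|\le2|Z|+5$. Hence, for every $z$,
\begin{equation}\label{eq:signal}
\sum_j\big(g_\alpha(z)-g_{\alpha^j}(z)\big)^2\le32Z^2+200 .
\end{equation}
For a fixed $z$, the variable $Z$ is sub-Gaussian with parameter $1$, so $\EX e^{Z^2/4}\le\sqrt2$. If $z$ is instead a function of $Y^t$, the Donsker--Varadhan inequality and Lemma~\ref{lem:assouad} give
\[
\EX Z^2/4\le\mathbb I(\alpha;Y^t)+\log\sqrt2\le K_t+\log\sqrt2 .
\]
The expectation of \eqref{eq:signal} is then at most $250(1+K_t)$. By \eqref{eq:K}, a batch of $n$ queries chosen at time $t$ satisfies
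\[
1+K_{t+n}\le(1+K_t)\big(1+125\,n\tau^2/\sigma^2\big).
\]
Multiplying over the $r$ batches and using the arithmetic--geometric mean inequality,
\[
1+K_T\le\Big(1+\frac{125\,T\tau^2}{r\sigma^2}\Big)^r .
\]
Choose $\tau^2=\sigma^2r((d+1)^{1/r}-1)/(125T)$. Then $K_T\le d$, and Lemma~\ref{lem:assouad} bounds the error from below by $\frac14\sqrt{L\tau/88}$, as claimed.\qed

\section{Proof of Theorem~\ref{thm:tight}: Tightness for a Gaussian Oracle}

Put $\mu=\min\{\kappa,d\}$. Since $\mathcal F(L,0)\subset\mathcal F(L,\rho)$, Theorem~\ref{thm:rounds} with $r=T$ gives $\epsilon^*\ge c\sqrt{\sigma L}(\ell/T)^{1/4}$. It remains to prove the two bounds
\begin{align}
\epsilon^*(\mathcal F(L,\rho),\phi)&\ge c\sqrt{\sigma L}\,(\mu/T)^{1/4},\label{eq:lb1}\\
\epsilon^*(\mathcal F(L,0),\phi)&\ge c\sqrt{\sigma L}\,\ell^{-3/4}\sqrt{d/T}.\label{eq:lb2}
\end{align}
For the first, negative curvature lets us confine the signal to a ball. For the second, we make the gradient an average of many hidden vectors that can only be learned separately.

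\subsection{Accounting for Negative Curvature}

We use a common radial cutoff, as Zhang et al.\ \cite{Zhang} do for optimization, and add a sine to keep the amplitude bounded. With $\lambda=\sqrt{\mu/d}\le1$, let
\[
g_\alpha(z)=\sin(\lambda\ip{\alpha}{z})\,e^{-|z|^2/2}+2|z|^2,\qquad f_\alpha(x)=\tau g_\alpha\big(\sqrt{L/(8\tau)}\,x\big).
\]
Along a unit vector $v$, the function $e^{-|z|^2/2}$ and its first two derivatives are bounded by $1$ in absolute value. So the second derivative of the first summand is at most $(1+\lambda|\ip{\alpha}{v}|)^2$ in absolute value. This is at most $4$ for coordinate vectors, and at most $2+2\mu$ in general. Therefore $0\le\partial_j^2g_\alpha\le8$ and $\nabla^2g_\alpha\succeq-2(\mu-1)I$. As $(\mu-1)L\le\rho$, we get $f_\alpha\in\mathcal F(L,\rho)$, with $\delta=\lambda\sqrt{L\tau/8}$.

For every $z$,
\[
\sum_j\big(g_\alpha(z)-g_{\alpha^j}(z)\big)^2\le4\lambda^2|z|^2e^{-|z|^2}\le2\lambda^2 .
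\]
So $K_T\le T\tau^2\lambda^2/\sigma^2$. The choice $\tau=\sigma\sqrt{d/T}/\lambda$ gives $K_T\le d$ and $\delta^2=\frac18\sigma L\sqrt{\mu/T}$. Lemma~\ref{lem:assouad} now proves \eqref{eq:lb1}.

If $T>d^2$, then \eqref{eq:lb2} follows from \eqref{eq:lb1} with $\rho=0$. From here on we assume $d\le T\le d^2$.

\subsection{Defining a Gumbel Oracle}

Let $A$ be a $k\times d$ matrix of independent uniform signs, with rows $A_1,\dots,A_k$. Put $B(z)=\sum_j\log\cosh z_j$ and
\[
g_A(z)=\log\Big(e^{B(z)}+\sum_{i=1}^ke^{\ip{A_i}{z}}\Big),\qquad f_A(x)=\tau g_A\big(\sqrt{L/\tau}\,x\big).
\]
The function $g_A$ is the log-partition function of a positive measure on $\{-1,1\}^d$. Its Hessian is thus the covariance matrix of a random sign vector, and $f_A\in\mathcal F(L,0)$. Using $B(z)\ge\|z\|_1-d\log2$, we also have
\begin{equation}\label{eq:range}
\theta:=\nabla f_A(0)=\frac{\sqrt{L\tau}}{k+1}\sum_{i=1}^kA_i,\qquad0\le g_A-B\le\log(1+k2^d).
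\end{equation}

Let $\zeta$ be a standard Gumbel variable shifted to have mean zero. At a query $x$, with $z=\sqrt{L/\tau}\,x$, the \emph{Gumbel oracle} draws fresh independent copies $\zeta_0,\dots,\zeta_k$ of $\zeta$ and forms
\[
V_0=B(z)+\zeta_0,\qquad V_i=\ip{A_i}{z}+\zeta_i\quad(1\le i\le k),\qquad V=\max_iV_i .
\]
It returns $\tau V$ and also reveals the maximizing index $\iota$. Multiplying distribution functions shows that, given $A$, the variable $V$ has the law of $g_A(z)+\zeta$. This is the Gumbel-max identity (see \cite{HJ}). So $\tau V$ is the value $f_A(x)$ plus noise distributed as $\tau\zeta$.

\subsection{Lower Bounding the Posterior Uncertainty}

\begin{lemma}\label{lem:gumbel}
Let $k=\lceil C_0\ell T/d\rceil$ for a large enough universal constant $C_0$. Every estimator that makes $T$ queries to the Gumbel oracle satisfies
\[
\frac1d\EX\|\widehat\nabla-\theta\|_1\ge\frac1{23}\sqrt{L\tau/k}.
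\]
\end{lemma}
\begin{proof}
Let $Y$ be the full record of answers. Given $A$ and the query, the density of $(\iota,V)$ at $(i,v)$ is the density of $V_i$ at $v$ times $\prod_{i'\ne i}P(V_{i'}\le v)$. Each factor involves at most one row of $A$, and each query is determined by the earlier answers. Hence \emph{the rows of $A$ are independent given $Y$}.

Next we bound the information in one answer, given the earlier ones. The index carries at most $\log(k+1)$. By \eqref{eq:range}, the conditional variance of $V$ is at most $\log^2(1+k2^d)+\pi^2/6$. Its conditional differential entropy is at most that of a Gaussian with this variance. If $A$ is also given, the entropy of $V$ is that of $\zeta$, a finite constant. By the chain rule,
\[
\mathbb I(A;Y)\le CT\log(2dk)\le C(3+\log C_0)\,\ell T\le\tfrac12kd\log2 .
\]
Here we used $k\le2C_0d^2$, and then took $C_0$ large.

So the conditional entropy of $A$ given $Y$ is at least $kd/2$ bits. Let $v_{ij}$ be the conditional variance of $A_{ij}$ given $Y$. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$ bits, so the posterior entropy of $A_{ij}$ is at most $\sqrt{v_{ij}}$ bits. Subadditivity of entropy and Jensen's inequality give
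\begin{equation}\label{eq:var}
\frac1{kd}\sum_{i,j}\EX v_{ij}\ge\frac14 .
\end{equation}

Let $A'$ be a conditionally independent copy of $A$ given $Y$, with gradient $\theta'$. Fix $j$. Given $Y$, the differences $D_i=A_{ij}-A'_{ij}$ are independent and symmetric, with $\EX[|D_i|\mid Y]=v_{ij}$. Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
\EX\Big|\sum_iD_i\Big|\ge\frac1{\sqrt2}\EX\Big(\sum_iD_i^2\Big)^{1/2}\ge\frac1{\sqrt{2k}}\sum_i\EX v_{ij}.
\]
By the triangle inequality, $\EX|\widehat\nabla_j-\theta_j|\ge\frac12\EX|\theta_j-\theta'_j|$. Averaging over $j$ and using \eqref{eq:var}, we conclude that
\[
\frac1d\EX\|\widehat\nabla-\theta\|_1\ge\frac{\sqrt{L\tau}}{2(k+1)}\cdot\frac{k}{4\sqrt{2k}}\ge\frac1{23}\sqrt{L\tau/k}.\qedhere
\]
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:tight}}

The next lemma, proved in Appendix~\ref{app}, turns small Gumbel noise into almost Gaussian noise.

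\begin{lemma}\label{lem:deconv}
There is a universal $\lambda_0>0$ with the following property. For $0<\lambda\le\lambda_0$ there is a random variable $W$, independent of $\zeta$, such that the law of $\lambda\zeta+W$ is within $Ce^{-c/\lambda^2}$ of $\mathcal N(0,1)$ in total variation.
\end{lemma}

Take $\lambda=c_0/\sqrt\ell$ and $\tau=\lambda\sigma$. Consider any estimator for the Gaussian oracle. Clipping its output to $[-\sqrt{L\tau},\sqrt{L\tau}]^d$ does not increase its error on the functions $f_A$, and makes the loss at most $2\sqrt{L\tau}$. Run it on the Gumbel oracle by feeding it $\tau V+\sigma W$ at each query, with a fresh $W$. Lemma~\ref{lem:gumbel} applies to the resulting estimator.

The two sequences of $T$ noise variables are within $CTe^{-c\ell/c_0^2}$ in total variation. Hence the Bayes risk under the Gaussian oracle is at least
\[
\frac1{23}\sqrt{L\tau/k}-2\sqrt{L\tau}\cdot CTe^{-c\ell/c_0^2}.
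\]
Since $T\sqrt k\le Cd^3$, this is at least $\frac1{46}\sqrt{L\tau/k}$ for a small enough universal $c_0$. Substituting $\tau=c_0\sigma/\sqrt\ell$ and $k\le2C_0\ell T/d$ proves \eqref{eq:lb2} and the theorem.\qed

\section{Concluding Remarks}

Several questions remain open. For convex functions at high accuracy, the gradient costs between $c\ell$ and $C\ell^5$ partial derivatives, and the exact power is not known. Our estimator is fully sequential, while Theorem~\ref{thm:rounds} leaves room for one with logarithmically many rounds. Our upper bound also allows queries anywhere in $\R^d$, and a version for constrained domains would be useful. Finally, the transport step may help to estimate subgradients of non-smooth convex functions.

\appendix

\section{Details about the change of noise in the proof of Theorem~\ref{thm:tight}}\label{app}

We prove Lemma~\ref{lem:deconv} by solving the deconvolution problem with a signed density and discarding its negative part. Signed kernels are used in this way for other noise distributions in \cite{LBP}.

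Let $\gamma_E$ be Euler's constant. For $\operatorname{Re}s<1$ we have $\EX e^{s\zeta}=e^{-\gamma_Es}\Gamma(1-s)$. By the Weierstrass product, its reciprocal is the entire function
\[
\Psi(s)=\prod_{n\ge1}(1-s/n)e^{s/n}.
\]
For complex $z$ we have $|(1-z)e^z|^2=(1-2\operatorname{Re}z+|z|^2)e^{2\operatorname{Re}z}\le e^{|z|^2}$. Hence $|\Psi(s)|\le e^{\pi^2|s|^2/12}\le e^{|s|^2}$. Since $\Psi(0)=1$, we get
\begin{equation}\label{eq:Psi}
|\Psi(s)-1|\le4|s|e^{|s|^2},
\end{equation}
by the Schwarz lemma for $|s|\le1$ and by the triangle inequality otherwise.

Assume $\lambda\le1/4$. Let $Z\sim\mathcal N(0,1)$, let $\varphi$ be its density, and define
\[
\nu(y)=\frac1{2\pi}\int_\R e^{-\mathrm i\omega y-\omega^2/2}\,\Psi(\mathrm i\lambda\omega)\,d\omega=\varphi(y)\,\EX\Psi\big(\lambda(y+\mathrm iZ)\big).
\]
The second equality follows by moving the contour to $\R-\mathrm iy$, which the growth bound on $\Psi$ permits. The function $\nu$ is real, because $\Psi(\bar s)=\overline{\Psi(s)}$ and $Z$ is symmetric. By \eqref{eq:Psi},
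\[
\Big|\frac{\nu(y)}{\varphi(y)}-1\Big|\le C\lambda(1+|y|)e^{\lambda^2y^2}.
\]
Thus $|\nu(y)|\le Ce^{-y^2/4}$ for all $y$. If $\lambda_0$ is small enough, then also $\nu(y)\ge0$ for $|y|\le c/\lambda$. So the negative part of $\nu$ satisfies $\int\nu_-\le Ce^{-c/\lambda^2}$.

By Fourier inversion, $\int e^{\mathrm i\omega y}\nu(y)\,dy=e^{-\omega^2/2}/\EX e^{\mathrm i\omega\lambda\zeta}$. Therefore $\int\nu=1$, and the convolution of $\nu$ with the law of $\lambda\zeta$ is $\varphi$. Let $W$ have density $\nu_+/\int\nu_+$. This density is at $L^1$ distance $2\int\nu_-$ from $\nu$, and convolution with a probability law does not increase $L^1$ distance. Hence the law of $\lambda\zeta+W$ is within $\int\nu_-$ of $\mathcal N(0,1)$ in total variation.\qed

\end{document}
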